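# Counting the ghosts: minimal Horn forgetting in polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest CNF formula that expresses forgetting some variables may be exponentially larger than the original formula. This article shows that it can still be printed in polynomial working space if the original is Horn. Deciding whether its size is within a bound written in binary is PSPACE-complete for Horn formulae and NEXP-complete for unrestricted CNF formulae. Both problems remain hard when the original formula is minimal. The algorithm only needs to test assignments. As a result, a Horn function given by its truth table can be minimized exactly in polylogarithmic space, a task that is NP-hard for arbitrary functions.

## 1 Introduction

Much is known about forgetting variables from a Horn formula:

- the result is again Horn [7];
- every CNF formula expressing it may be exponentially larger than the original [15];
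- one such formula, not necessarily a small one, can be printed in polynomial space [15];
- checking whether one fits a size bound written in unary is $\mathrm D^p$-hard and in $\Sigma^p_2$ [14].

The third result gives up minimality. The fourth gives up large results, since a unary bound is as long as the formula it allows. Neither answers the question that motivates Liberatore's study [14] in full: given a formula and some variables to forget, how large is the smallest result, and how can it be found?

The obvious method is to generate all clauses entailed on the remaining variables and try their subsets. The clauses are exponentially many. Trying the subsets takes exponential space and doubly exponential time.

Some search seems unavoidable, because the choices depend on each other. Suppose each of the pairs $ab$, $bc$, $cd$ and $da$ implies all of $a,b,c,d$. One clause per pair is enough:
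$$ab\to c,\qquad bc\to d,\qquad cd\to a,\qquad da\to b .$$
Each pair hands the work to the next. If only the first three pairs imply everything, the cycle is broken, and three clauses do not suffice. After forgetting, such chains may be exponentially long. Even without forgetting, minimizing a Horn formula is NP-hard [13].

Yet the search can be avoided. The main result of this article is that **a minimum-size result of forgetting from a Horn formula can be printed in polynomial space**. The algorithm has no room for the clauses it has printed, and still they form an optimal whole. The result is tight, and does not extend beyond Horn to all CNF formulae unless PSPACE = NEXP.

| formula | bound in unary [14] | bound in binary (this article) |
|---|---|---|
| Horn | $\mathrm D^p$-hard, in $\Sigma^p_2$ | PSPACE-complete |
| CNF | $\mathrm D^p_2$-hard, in $\Sigma^p_3$ | NEXP-complete |

As in [14], hardness holds for formulae that are minimal before forgetting.

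The algorithm applies to every Horn function whose models can be recognized. On a truth table it takes polylogarithmic space, and therefore quasi-polynomial time. Minimizing an arbitrary function from its truth table is NP-hard, by a theorem of Masek [1].

The closest earlier result on binary bounds is by Goldsmith, Hagen and Mundhenk [11]: bounding the size of the minimum DNF of a monotone formula is PP-complete. That DNF is unique, so the task is to count its terms. Here the clauses have to be chosen as well. The number of distinct bodies of a Horn formula can be minimized in polynomial time [12, 16], but that measure does not charge for the choice of heads. For clauses and literals, polynomial-time approximations are known [2, 3]. The closest in method is by Bérczi, Boros, Čepek, Kučera and Makino [2], who use minimum-cost arborescences to approximate key Horn functions within a logarithmic factor. The present article shows that the structure behind the arborescence algorithms [5, 8, 10] holds exactly for all Horn functions, and that it can be computed in small space.

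Section 2 fixes the notation. Section 3 restates minimal Horn forgetting as a covering problem. Section 4 solves the Horn case and Section 5 the general one. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Formulae

A formula is a set of non-tautological clauses. Its size $\|A\|$ counts its literal occurrences, and $|A|$ counts its clauses. It is *minimal* if no equivalent formula has smaller size. An assignment is identified with the set of variables it makes true.

A Horn clause is written $u\to h$. Its *body* $u$ is a set of variables. Its *head* $h$ is a variable not in $u$, or $\bot$. The clause is *definite* if $h\neq\bot$.

An *implicate* of a set of assignments is a clause that all of them satisfy. It is *prime* if none of its proper subclauses is an implicate. Two standard facts are used [6, 13]. A set of assignments is the set of models of a Horn formula if and only if it is closed under intersection. The prime implicates of such a set are Horn. The search for a smallest formula with these models can therefore be restricted to Horn implicates.

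### 2.2 Space

An algorithm *prints* on a write-only tape, which does not count as working space. Paths in graphs may be empty. Savitch's method [18] computes reachability and distances in a directed graph on $O(n)$-bit vertices in space $O(n^2)$, plus the space for testing an edge.

## 3 Forgetting

### 3.1 Size of forgetting

Throughout, $Y$ is the set of variables to remember and $n=|Y|$. Let
$$A_Y=\{M\cap Y \mid M\models A\}.$$

**Definition 1.** A formula $B$ over $Y$ *expresses forgetting* all other variables from $A$ if its set of models over $Y$ is $A_Y$. The least size of such a formula is $\sigma(A,Y)$.

This is equivalent to the definition by consequences in [14]. The decision problem is whether $\sigma(A,Y)\le k$, where $k$ is written in binary. If $A$ is Horn, then $A_Y$ is closed under intersection, and membership in it can be checked in polynomial time.

### 3.2 Minimal formulae

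A reduction should not owe its hardness to redundancy in the original formula. The following construction removes all redundancy. It is a simple form of the clause splitting used in [14]. For $A=\{c_1,\dots,c_t\}$ and new variables $q,r_1,\dots,r_t$, let
$$A^q=\{c_j\vee\neg r_j,\ \neg q\vee r_j \mid 1\le j\le t\}.$$
This formula is definite Horn if $A$ is.

**Lemma 1.** *If $A$ is satisfiable, then $A^q$ is minimal, and $\sigma(A^q,Y\cup\{q\})$ is the least value of $\|B\|+|B|$ over the formulae $B$ that express forgetting all variables except $Y$ from $A$.*

### 3.3 Traps

A set of implicates expresses forgetting if it excludes all non-models. In the Horn case, only certain non-models need checking. They form structures of the following kind.

**Definition 2.** A *system* consists of a set $V\subseteq 2^Y$ of *nodes*, a set of subsets of $Y$ called *traps*, and a set of Horn clauses with bodies in $V$. Each clause $c$ has an integer cost $w(c)$ between $0$ and $n+1$. The *nodes of* a trap are the nodes that are subsets of it. Two conditions are required:

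1. every trap has a node;
2. if two traps have a common node, their intersection is a trap.

A *cover* is a set of clauses of the system that no trap satisfies.

Let $\mathcal M\subseteq 2^Y$ be closed under intersection. For $X\subseteq Y$, let $\mathrm{cl}(X)$ be the least member of $\mathcal M$ that includes $X$. If none does, $\mathrm{cl}(X)=\bot$, a value regarded as greater than all sets. Each value $C$ of $\mathrm{cl}$ determines a structure $I_C$:

- its nodes are the sets $u$ with $\mathrm{cl}(u)=C$;
- its traps are the nodes $Q\notin\mathcal M$ such that every $X\subseteq Q$ has $\mathrm{cl}(X)\subseteq Q$ or $\mathrm{cl}(X)=C$;
- its clauses are the Horn implicates of $\mathcal M$ whose body is a node, and each costs its number of literals.

**Lemma 2.** *Every $I_C$ is a system. A set of Horn implicates of $\mathcal M$ has exactly the models $\mathcal M$ if and only if it includes a cover of every $I_C$.*

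Traps are the quasi-closed sets of the theory of implicational bases, and this decomposition is classical [12, 16, 20]. Different systems share no clause. What remains is to find a cheapest cover of each.

## 4 Size after forgetting, Horn case

### 4.1 Hardness

The example in the introduction already contains the reduction. Bodies are the vertices of a graph, and each may hand its work to a neighbor at the cost of one clause. Two neighbors may not hand it to each other. This can be arranged in a connected graph with a cycle, but not in a tree. Forgetting allows the graph to be exponentially large.

**Lemma 3.** *Deciding $\sigma(A,Y)\le k$ with $k$ in binary is PSPACE-hard, even if $A$ is a minimal definite Horn formula.*

The rest of the section proves the matching upper bound.

### 4.2 Clusters

Fix a system. Give each node $u$ an artificial clause $u\to\bot$, the *root* at $u$. It excludes all traps that include $u$. All roots have the same cost $\lambda\ge0$, the *price*.

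Roots are kept distinct from the clauses of the system. A *rule* is either a clause or a root. For a set $F$ of rules, $w(F)$ is its total cost, and $F|S$ comprises its rules with body in $S$.

**Definition 3.** Let $*$ be a symbol that no trap includes. A node $u$ *reaches* $v\in V\cup\{*\}$ under $F$ if every trap that includes $u$ and satisfies $F$ includes $v$.

Reaching is reflexive and transitive, and adding rules preserves it. If some trap includes $u$ and satisfies $F$, a least one exists, because rules are Horn. It is denoted $[u]_F$, and $u$ reaches exactly its nodes. Otherwise, $u$ reaches $*$ and all nodes.

**Lemma 4.** *Let $u$ reach $v$ under $F$.*

*(a) Under any $F'\subseteq F$, the node $u$ reaches $v$ or the body of a rule of $F\setminus F'$.*

*(b) Under some subset of $F$ of at most $n+1$ rules, $u$ reaches $v$.*

**Definition 4.** A *solution for* $S\subseteq V$ is a set of rules with bodies in $S$ under which every node of $S$ reaches $*$ or a node outside $S$. Its least cost is $g(S)$. An *optimal solution* is a solution for $V$ of cost $g(V)$.

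Equivalently, a solution for $S$ is falsified by every trap whose nodes are all in $S$. The covers are the root-free solutions for $V$.

By Lemma 4(a), if $F$ is a solution for $S$ and $T\subseteq S$, then $F|T$ is a solution for $T$. Therefore
$$g(S_1)+\dots+g(S_t)\le g(S)\qquad\text{for disjoint }S_1,\dots,S_t\subseteq S. \tag{1}$$
This is a variant of the partition bound in [2]. The next lemma tells exactly when it is an equality.

**Definition 5.** Let $\emptyset\ne W\subseteq T\subseteq V$. A *routing* of $T$ to $W$ is a set of clauses with bodies in $T\setminus W$ and cost at most $g(T\setminus W)$, under which every node of $T$ reaches a node of $W$. A nonempty set $T$ is a *cluster* if it has a routing to each of its nonempty subsets.

A routing is a solution for $T\setminus W$, so its cost is exactly $g(T\setminus W)$. In a cluster, prescribing where the nodes go costs nothing extra.

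A family of sets is *laminar* if any two of its members are disjoint or nested.

**Lemma 5.** *For every real price $\lambda\ge0$, there are a laminar family $\mathcal L$ of clusters and positive numbers $y(L)$ such that*
$$g(S)=\sum_{L\in\mathcal L,\ L\subseteq S}y(L)\qquad\text{for all }S\subseteq V. \tag{2}$$
*The numbers are integers if $\lambda$ is.*

For arborescences, this is Fulkerson's laminar dual solution [10]. Here a clause need not lead to any node, since several clauses may only produce one jointly. The proof shows that a cluster can nevertheless send all its nodes to a single exit at optimal cost. Cycles of clusters can then be merged, as in [5, 8].

Equation (2) determines $\mathcal L$ and $y$, by induction on $|S|$. The *parts* of the system are the maximal members of $\mathcal L$, together with the singletons of the nodes that are in no member. They are clusters, and they partition $V$. Two consequences of (1) and (2) are used repeatedly:

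- **(P1)** $g(V)$ is the sum of $g(T)$ over the parts $T$. Every optimal solution $F$ therefore has $w(F|T)=g(T)$ on each part.
- **(P2)** If the values of $g$ on the sets of a partition of $V$ add up to $g(V)$, each of these sets is a union of parts.

The *depth* of the system is the largest value of $g(V)-g(V\setminus\{v\})$ for $v\in V$. By (2), this difference is the total weight of the members of $\mathcal L$ that contain $v$.

### 4.3 Raising the price

Merging clusters one cycle at a time takes exponentially many steps, and their outcomes cannot be stored. The algorithm varies the price instead.

At price zero the optimum is zero. At a polynomial price, roots are no longer worth buying in the systems $I_C$. Each unit increase in between turns out to cost the least number of roots in an optimal solution. The task is to compute this number. The only tool available is the optimum at the current price, with a few clauses made free.

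**Definition 6.** A set $\Delta$ of clauses is *admissible* if some optimal solution includes it. The cost function $w_\Delta$ is zero on $\Delta$ and equals $w$ elsewhere. The corresponding function $g$ is denoted $g_\Delta$.

**Lemma 6.** *A set $\Delta$ of clauses is admissible if and only if $g(V)=w(\Delta)+g_\Delta(V)$. In this case:*

*(a) every optimal solution that includes $\Delta$ is optimal for $w_\Delta$;*

*(b) every part $T$ for $w$ is a union of parts for $w_\Delta$, and $g(T)=w(\Delta|T)+g_\Delta(T)$;*

*(c) the depth for $w_\Delta$ is at most the depth for $w$.*

An admissible derivation from $u$ to $*$ is not enough to save a root. Take the three pairs $ab,bc,cd$ of the introduction, with all rules costing one. The clauses $ab\to c$ and $bc\to d$ are admissible, and take $ab$ to $*$. But they leave $bc$ depending on a root at $cd$. The nodes that help $u$ need a way back to $u$, so that they share its success. The next definition requires one.

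**Definition 7.** The directed graphs $D_j(w)$ have vertices $V\cup\{*\}$. The graph $D_0(w)$ has no edge. For $j\ge1$, the graph $D_j(w)$ has an edge from a node $u$ to $v$ if some admissible set $\Delta$ of at most $n+1$ clauses satisfies two conditions:

1. $u$ reaches $v$ under $\Delta$;
2. every body of a clause of $\Delta$ has a path to $u$ in $D_{j-1}(w_\Delta)$.

The ways back need helpers of their own, and so on. This nesting is shallow, because each level enlarges a set of variables.

**Lemma 7.** *If $F$ is an optimal solution, every node has a path in $D_{n+2}(w)$ to $*$ or to a node where $F$ has a root.*

The converse is the central step. Different edges come from different optimal solutions, which may conflict. Clusters reconcile them. Each edge can be realized on whole parts without exceeding the budget of any part, and each part can then follow the first edge that claims it.

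**Lemma 8.** *For every $j$ and $R\subseteq V\cup\{*\}$, there are a union of parts $W$ and a set $F$ of clauses with bodies in $W$ such that:*

1. *$W$ contains every node that has a path to $R$ in $D_j(w)$;*
2. *every node of $W$ reaches an element of $R$ under $F$;*
3. *$w(F|T)\le g(T\setminus R)$ for every part $T\subseteq W$.*

A *sink component* of a graph is a strongly connected component that no edge leaves.

**Lemma 9.** *Let the price $\lambda$ be an integer, and let $r$ be the number of sink components of $D_{n+2}(w)$ other than $\{*\}$. Raising the price to $\lambda+1$ increases $g(V)$ by exactly $r$.*

A system is *given by an oracle* if the algorithm can ask whether a set is a node, whether it is a trap, whether a clause belongs to the system, and what it costs.

**Lemma 10.** *For a system given by an oracle and an integer price $\lambda$, the value $g(V)$ can be computed in space polynomial in $n$ and $\lambda$.*

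### 4.4 Printing a solution

The usual way to turn a value into a solution is to fix one clause at a time. That requires remembering the fixed clauses, which are too many.

The construction in Lemma 8 avoids this, since it can be followed separately for each clause. Its only non-explicit ingredients are the routings. They are assembled from optimal solutions of systems of smaller depth.

**Lemma 11.** *Let a system be given by an oracle, with an integer price $\lambda$ greater than its depth. Its optimal solutions are root-free, and one of them can be printed in space polynomial in $n$ and $\lambda$.*

### 4.5 Complexity

**Theorem 1.** *Given a membership oracle for a set $\mathcal M\subseteq2^Y$ closed under intersection, a CNF formula of minimum size with models $\mathcal M$ can be printed in space polynomial in $n$. The same holds for a CNF formula with the minimum number of clauses.*

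**Theorem 2.** *For Horn formulae $A$, a minimum-size CNF formula expressing forgetting all variables except $Y$ can be printed in polynomial space. Deciding $\sigma(A,Y)\le k$ with $k$ in binary is PSPACE-complete, even if $A$ is minimal and definite Horn.*

Theorem 1 does not depend on how the models are specified. Two other specifications are of independent interest. The second is the Horn least upper bound used in knowledge compilation [19].

**Corollary 1.** *A minimum-size CNF formula can be printed:*

*(a) for a Horn function given by a truth table of $N$ entries, in space $(\log N)^{O(1)}$ and time $2^{(\log N)^{O(1)}}$;*

*(b) for the conjunction of all Horn clauses over $Y$ entailed by an arbitrary formula, in polynomial space.*

## 5 Size after forgetting, general case

The Horn algorithm rests on the closure of traps under intersection. Arbitrary formulae have no such property, and choosing their clauses can encode vertex cover in an exponentially large graph.

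The reduction adapts those for truth tables [1, 9]. It takes from them a code that hides no third vertex in an edge, and parity variables that multiply the relevant clauses.

**Lemma 12.** *Deciding $\sigma(A,Y)\le k$ with $k$ in binary is NEXP-hard, even if $A$ is a minimal CNF formula.*

**Theorem 3.** *For CNF formulae, deciding $\sigma(A,Y)\le k$ with $k$ in binary is NEXP-complete, even if $A$ is minimal. A minimum-size result of forgetting cannot be printed in polynomial space for all CNF formulae unless PSPACE = NEXP.*

## 6 Conclusions

Horn and unrestricted formulae can both grow exponentially when variables are forgotten. They differ in the work needed to find the smallest result. For unrestricted formulae, guessing the whole result is optimal as far as complexity classes can tell. For Horn formulae, the choices are organized by a laminar family of polynomial depth, and can be made without storing each other.

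The completeness results concern a bound written in binary. Nothing is claimed about the unary version. The polynomials in the algorithm have not been optimized, and it is not proposed as a practical minimizer. Whether Corollary 1(a) can be improved to polynomial time is left open.

## A Proofs

**Proof of Lemma 1.** Associate an assignment with each clause of $A^q$.

- For $c_j\vee\neg r_j$: falsify $c_j$, make $r_j$ true, and make $q$ and the other $r_i$ false.
- For $\neg q\vee r_j$: take a model of $A$, make $r_j$ false, and make $q$ and the other $r_i$ true.

Each assignment falsifies only its own clause, and flipping any variable of that clause gives a model. Every equivalent formula has a clause falsified by the assignment. Because of the flips, that clause includes the original one. It is then satisfied by the other $2t-1$ assignments, so the $2t$ clauses obtained this way are distinct. Hence $A^q$ is minimal.

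After forgetting, all assignments with $q$ false are models. Every implicate therefore contains $\neg q$. The models with $q$ true correspond to $A_Y$. The formulae expressing forgetting from $A^q$ are thus exactly the sets $\{\neg q\vee c\mid c\in B\}$, where $B$ expresses forgetting from $A$. Their size is $\|B\|+|B|$. ∎

**Proof of Lemma 2.** Every trap is itself a node. Let the traps $Q,Q'$ of $I_C$ have a common node. Monotonicity of $\mathrm{cl}$ gives $\mathrm{cl}(Q\cap Q')=C$. If $Q\cap Q'$ were in $\mathcal M$, it would equal $C$, and so would $Q$; but $Q\notin\mathcal M$. If $X\subseteq Q\cap Q'$ has $\mathrm{cl}(X)\ne C$, then $\mathrm{cl}(X)$ is included in both traps. Hence $Q\cap Q'$ is a trap.

Let $B$ be a set of Horn implicates with models $\mathcal M$. A trap $Q$ of $I_C$ falsifies some $u\to h$ of $B$. If $\mathrm{cl}(u)\ne C$, then $\mathrm{cl}(u)$ is a member of $\mathcal M$ between $u$ and $Q$. It falsifies the same clause, which is impossible. So the clause belongs to $I_C$, and $B$ includes a cover.

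Conversely, let a set $B$ of Horn implicates have a model $Q\notin\mathcal M$. Choose one with $\mathrm{cl}(Q)$ minimal. Let $X\subseteq Q$ have $\mathrm{cl}(X)\ne\mathrm{cl}(Q)$, so that $\mathrm{cl}(X)\in\mathcal M$. The set $Q\cap\mathrm{cl}(X)$ satisfies $B$ and has closure $\mathrm{cl}(X)$. By minimality it is in $\mathcal M$, so it equals $\mathrm{cl}(X)$. Thus $\mathrm{cl}(X)\subseteq Q$, and $Q$ is a trap that satisfies $B$. ∎

**Proof of Lemma 3.** The reduction goes from a computation to a graph, then to a subset of a hypercube, and then to a formula.

*The graph.* This step uses the configuration forest familiar from [4]. Take a deterministic polynomial-space machine and an input. Encode configurations by $\ell$ bits, with a successor function defined on all $\ell$-bit strings. The accepting configuration may be assumed unique and its own successor.

The vertices are the pairs $(c,t)$ with $c\in\{0,1\}^\ell$ and $0\le t<2^\ell$. For $t<2^\ell-1$, join $(c,t)$ to $(c',t+1)$, where $c'$ is the successor of $c$. The result is a forest with one tree for each vertex $(c,2^\ell-1)$. The parity of $t$ divides it into two equal sides.

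Double each side with extra vertices, and make all extra vertices on opposite sides adjacent. Join each of the following to one extra vertex of the opposite side: the initial configuration at time $0$, and every $(c,2^\ell-1)$ with $c$ not accepting.

The resulting bipartite graph $H$ has both sides indexed by $\{0,1\}^p$, where $p=2\ell$. Its adjacency is computable in polynomial time. If the machine accepts, $H$ is connected and has a cycle. Otherwise, the tree of the accepting configuration is a component.

*The hypercube.* Encode a string of length at most $p$ by $2p$ bits: write $10$ for $0$, write $01$ for $1$, and pad with $00$. Two encodings differ in one bit exactly when one string extends the other by one symbol.

Let $m=4p\ge8$. Let $G\subseteq\{0,1\}^m$ comprise the encodings of the pairs $(s,t)$ where either exactly one string has length $p$, or both do and they are adjacent in $H$. Regard $G$ as an induced subgraph of the hypercube.

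For each left vertex $s$ of $H$, the points $(s,\cdot)$ of $G$ induce a tree. So do the points $(\cdot,t)$ for each right vertex $t$. Every edge of $G$ is in exactly one of these trees. Two trees meet exactly when they come from adjacent vertices $s$ and $t$, and then only in their common leaf $(s,t)$. Therefore $G$ is connected and has a cycle if the machine accepts, and has a tree component otherwise.

*The result of forgetting.* The variables to remember are $z$ and $X=\{x_i^0,x_i^1\mid1\le i\le m\}$. For $a\in\{0,1\}^m$ and $i\ne j$, let
$$P_a=\{x_i^{a_i}\mid 1\le i\le m\},\qquad K_{ij}=\{x_i^0,x_i^1,x_j^0,x_j^1\}.$$
Let $\Phi$ be the definite Horn formula stating that:

- each $K_{ij}$ implies all of $X$;
- each $P_a$ with $a\in G$ implies all of $X$;
- each $P_a$ with $a\notin G$ implies $z$.

Set $k=2^m(m+2)+6m(m-1)$. The claim is that some $B$ equivalent to $\Phi$ has $\|B\|+|B|\le k$ if and only if the machine accepts.

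*The machine accepts.* Orient a cycle of $G$, and direct all other points toward it along shortest paths. Each $a\in G$ gets a neighbor $\pi(a)$, with $\pi(\pi(a))\ne a$. Let $B$ comprise:

- $P_a\to h$ for $a\in G$, where $h$ is the variable in $P_{\pi(a)}\setminus P_a$;
- $P_a\to z$ for $a\notin G$;
- $K_{ij}\to x_l^0$ and $K_{ij}\to x_l^1$ for each pair $\{i,j\}$. With indices modulo $m$, take $l=i+2$ for a pair $\{i,i+1\}$, and $l=i+1$ for any other pair with $i<j$.

From any $K_{ij}$, these clauses derive the set $K$ of a consecutive pair, and then all of $X$. From $P_a$ with $a\in G$, two steps change two different coordinates, and so derive some $K_{ij}$. Hence $B$ is equivalent to $\Phi$. It has $\|B\|+|B|=k$.

*The machine rejects.* Suppose $B$ is equivalent to $\Phi$ and $\|B\|+|B|\le k$. Its clauses may be assumed prime, hence Horn. They are definite because the all-true assignment is a model. Each body is a non-model, so it includes some $P_a$ or $K_{ij}$.

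The non-model $P_a$ falsifies a clause of $B$, necessarily of the form $P_a\to h_a$. Likewise, $B$ has a clause $K_{ij}\to h$. The five variables $K_{ij}\cup\{h\}$ form a non-model that includes no $P_a$ and no other set $K_{i'j'}$. It falsifies a second clause, whose body lies between $K_{ij}$ and $K_{ij}\cup\{h\}$. All these clauses are distinct and contribute at least $k$. So $B$ has no others.

Let $a\in G$. The set $P_a\cup\{h_a,z\}$ is a non-model that includes no $K_{ij}$. It therefore falsifies some $P_b\to h_b$ with $b\ne a$. This point $b$ is the neighbor of $a$ with $P_b\setminus P_a=\{h_a\}$. It is in $G$: otherwise $P_b\cup\{z\}$ would be a model, forcing $h_b=z$. Also, $h_b\notin P_a$.

Setting $\pi(a)=b$ gives every point of $G$ a neighbor in $G$, with $\pi(\pi(a))\ne a$. Following $\pi$ produces an infinite walk that never backtracks. This is impossible in a finite tree component.

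*The formula before forgetting.* Pushing negations to the inputs of a circuit for $G$ gives a polynomial-size monotone circuit $f$ over $X$ such that $f(P_a)$ is true exactly when $a\in G$. For $Z\subseteq X$, define
$$f_G(Z)=\bigwedge_{i=1}^m\ \bigvee_{\beta\in\{0,1\}}\Big(x_i^\beta\in Z\ \wedge\ f\big(Z\setminus\{x_i^{1-\beta}\}\big)\Big).$$
This monotone circuit is true if $Z\supseteq P_a$ for some $a\in G$.

The converse holds if $Z$ includes no $K_{ij}$. Indeed, $f_G(Z)$ forces $Z$ to have a variable of every index, and at most one index has both. The conjunct for that index, or any conjunct if there is none, evaluates $f$ on a set $P_a\subseteq Z$.

Build $f_{\bar G}$ in the same way for the complement of $G$. Let $A$ have a new variable for each gate of the two circuits, and the definite clauses deriving each gate from its inputs. Add the clauses by which the output of $f_G$ implies $X$, the output of $f_{\bar G}$ implies $z$, and each $K_{ij}$ implies $X$.

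An assignment to $X\cup\{z\}$ extends to a model of $A$ exactly when it does so with each gate given its computed value. If it includes no $K_{ij}$, this is the same as satisfying $\Phi$. Otherwise, both $A$ and $\Phi$ force all of $X$, and then force $z$ because $G$ is not the whole hypercube.

So $\Phi$ expresses forgetting the gates from $A$. By Lemma 1, the minimal formula $A^q$ has $\sigma(A^q,X\cup\{z,q\})\le k$ if and only if the machine accepts. ∎

**Proof of Lemma 4.** If $u$ does not reach $v$ under $F'\subseteq F$, then $[u]_{F'}$ exists and does not include $v$. It therefore falsifies a rule of $F\setminus F'$, and includes its body. This proves (a).

For (b), start with $F'=\emptyset$ and add such a falsified rule until $u$ reaches $v$. The traps $[u]_{F'}$ met along the way are strictly increasing subsets of $Y$. There are at most $n+1$ of them. ∎

**Proof of Lemma 5.**

*A single exit.* Every cluster $T$ has a solution $F_T$ of cost $g(T)$ and an *exit* $e(T)\in(V\setminus T)\cup\{*\}$ with two properties: all nodes of $T$ reach $e(T)$ under $F_T$, and $F_T$ is root-free unless $e(T)=*$.

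To prove this, take a solution $F$ for $T$ of cost $g(T)$. Choose $u\in T$ so that the set $W$ of nodes of $T$ it reaches under $F$ is minimal. By transitivity and minimality, every node of $W$ reaches exactly $W$ within $T$. In particular, it reaches $u$.

The node $u$ reaches some $e\notin T$. If $F|W$ has a root, then $u$ reaches $*$; choose $e=*$ in that case. Every node of $W$ reaches $e$ under $F$, and reaches no node of $T\setminus W$. By Lemma 4(a), it reaches $e$ under $F|W$.

Let $F_T$ be $F|W$ together with a routing of $T$ to $W$. Its cost is at most $w(F|W)+g(T\setminus W)\le w(F)$. It has both properties, with $e(T)=e$.

*Merging.* Maintain a partition of $V$ into clusters, and a number $y\ge0$ for every set formed so far. The invariant is that (2), summed over these sets, holds for every subset of a current cluster. Start with the singletons and $y(\{v\})=g(\{v\})$.

Suppose the exits lead around a cycle $T_1,\dots,T_t$ of current clusters. Let $T$ be their union, and let $W\subseteq T$ be nonempty. Use $F_{T_i}$ on each $T_i$ disjoint from $W$, and a routing to $T_i\cap W$ on the others. The result is root-free, and all nodes of $T$ reach $W$ under it. It is therefore a solution for $T\setminus W$, of cost $\sum_i g(T_i\setminus W)$. Together with (1), this gives
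$$g(T\setminus W)=\sum_i g(T_i\setminus W).$$
So $T$ is a cluster, and (2) holds for its proper subsets. Replace $T_1,\dots,T_t$ by $T$, and set $y(T)=g(T)-\sum_i g(T_i)\ge0$. The invariant is preserved.

*No cycle left.* Eventually, following the exits from any cluster leads to $*$. Let $S\subseteq V$. Use $F_T$ on each current cluster $T\subseteq S$, and a routing to $T\setminus S$ on the others. This is a solution for $S$ of cost $\sum_T g(S\cap T)$. By (1), this sum equals $g(S)$, and (2) follows.

Let $\mathcal L$ comprise the sets formed that have $y>0$. If $\lambda$ is an integer, so are all values of $g$ and $y$. ∎

**Proof of Lemma 6.** For every $S$, the least cost of a solution for $S$ that includes $\Delta|S$ is $w(\Delta|S)+g_\Delta(S)$. The case $S=V$ gives the characterization of admissibility and (a).

Let $F\supseteq\Delta$ be optimal and let $T$ be a part. By (P1), $F|T$ costs $g(T)$. It includes $\Delta|T$, so $g(T)=w(\Delta|T)+g_\Delta(T)$. Summing over the parts gives $\sum_Tg_\Delta(T)=g_\Delta(V)$. Property (P2) for $w_\Delta$ completes (b).

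Finally, $g_\Delta(V)=g(V)-w(\Delta)$, while $g_\Delta(V\setminus\{v\})\ge g(V\setminus\{v\})-w(\Delta)$. This proves (c). ∎

**Proof of Lemma 7.** Define graphs $E_j$ on $V\cup\{*\}$ that only use $F$. The graph $E_0$ has no edge. The graph $E_j$ has an edge from a node $u$ to $v$ if $u$ reaches $v$ under a root-free set $\Delta\subseteq F$ of at most $n+1$ clauses, whose bodies all have paths to $u$ in $E_{j-1}$.

By induction, $E_{j-1}\subseteq E_j$. By induction and Lemma 6(a), $E_j\subseteq D_j(w')$ for every cost function $w'$ for which $F$ is optimal. It is therefore enough to prove the claim for $E_{n+2}$.

If it fails, $E_{n+2}$ has a sink component $K_{n+2}$ that contains neither $*$ nor a node where $F$ has a root. No edge of $E_j$ leaves a sink component $K_{j+1}$ of $E_{j+1}$, so $K_{j+1}$ includes a sink component $K_j$ of $E_j$. This gives a chain
$$\{u\}=K_0\subseteq K_1\subseteq\dots\subseteq K_{n+2}.$$

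Let $j\le n+1$, and let $u$ reach $v$ under $F|K_j$. These rules are clauses, and their bodies have paths to $u$ in $E_j$. By Lemma 4(b), $E_{j+1}$ has an edge from $u$ to $v$. Hence $v\in K_{j+1}$, and in particular $v\ne*$. So the trap $Q_j=[u]_{F|K_j}$ exists, and all its nodes are in $K_{j+1}$.

Since $F$ is a solution for $V$, the trap $Q_j$ falsifies one of its rules. That rule is in $F|K_{j+1}$. Therefore $Q_j\subsetneq Q_{j+1}$ for $j\le n$. This is a strictly increasing chain of $n+2$ subsets of $Y$, a contradiction. ∎

**Proof of Lemma 8.** The proof is by induction on $j$, for all cost functions at once.

*Blocks.* Each edge $(u,v)$ of $D_j(w)$ is first given a *block* $(\widehat W,\widehat F)$ with these properties:

- $\widehat W$ is a union of parts and contains $u$;
- $\widehat F$ is a set of clauses with bodies in $\widehat W$, under which every node of $\widehat W$ reaches $v$;
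- $w(\widehat F|T)\le g(T)$ for every part $T\subseteq\widehat W$.

For $j=0$ there is no edge. Otherwise, let $\Delta$ witness the edge. Apply the induction hypothesis to $j-1$, $w_\Delta$ and $\{u\}$, obtaining $(W',F')$. The set $W'$ contains $u$ and all bodies of $\Delta$. Under $F'\cup\Delta$, all its nodes reach $u$, and hence $v$.

Let $\widehat W$ be the union of the parts $T$ for $w$ that meet $W'$. Let $\widehat F$ comprise $F'$, $\Delta$, and a routing of each such $T$ to $T\cap W'$. Only the cost remains to be checked.

By Lemma 6(b), $T\cap W'$ is a union of parts for $w_\Delta$. The induction hypothesis and (1) give $w_\Delta(F'|T)\le g_\Delta(T\cap W')$. No body of $\Delta$ is in $T\setminus W'$, so $g$ and $g_\Delta$ agree on that set. By (1) and Lemma 6(b),
$$w(\widehat F|T)\le w(\Delta|T)+g_\Delta(T\cap W')+g_\Delta(T\setminus W')\le w(\Delta|T)+g_\Delta(T)=g(T).$$

*Combining the blocks.* Form a list of pairs, each made of a set of nodes and a set of clauses:

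1. First, list each part $T$ that meets $R$, with a routing of $T$ to $T\cap R$.
2. Then take the nodes $u\notin R$ that have a path to $R$, in order of increasing distance. For each, list the block of the first edge of a shortest path from $u$ to $R$.

Let $W$ be the union of the listed sets of nodes. Each part $T\subseteq W$ takes the clauses with bodies in $T$ from the first pair that includes it. Let $F$ comprise these clauses. Conditions 1 and 3 hold by construction.

Condition 2 is proved by induction along the list. It holds for the pairs of the first kind. Let a node $x$ first occur in the block of an edge $(u,v)$. The clauses discarded from this block have their bodies in earlier pairs. By Lemma 4(a), under $F$ the node $x$ reaches $v$ or a node of an earlier pair. The element $v$ is in $R$, or is in its own block, which is earlier. In all cases $x$ reaches an element of $R$. ∎

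**Proof of Lemma 9.**

*The least number of roots in an optimal solution is $r$.* By Lemma 7, every optimal solution has a root in each of the $r$ components. Fix an optimal solution $F_0$. Let $R$ comprise $*$ and, from each component, one node where $F_0$ has a root.

Every node has a path to $R$, so Lemma 8 gives $W=V$ and a set $F$ of clauses. Adding the $r$ roots at $R\cap V$ makes it a solution for $V$. On each part $T$ it costs at most
$$\lambda\,|T\cap R|+g(T\setminus R)\le w(F_0|T).$$
It is therefore optimal. At price $\lambda+1$ it costs $g(V)+r$, so the increase is at most $r$.

*The increase is at least $r$.* Let $\varepsilon=1/(|V|+1)$, and let $g'$ refer to the price $\lambda+\varepsilon$. Costs at price $\lambda$ are integers, and a solution has at most $|V|$ roots. A solution $F$ optimal at price $\lambda+\varepsilon$ is therefore optimal at price $\lambda$, and has exactly $r$ roots.

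Consider the parts at price $\lambda+\varepsilon$. Suppose $F$ has a root at a node $v$ of the part $T$. Then $F|(T\setminus\{v\})$ costs the same as a routing of $T$ to $\{v\}$. Otherwise, replacing it with the routing would give a solution for $T$ cheaper than $F|T$, contrary to (P1). A routing is root-free, so its cost is an integer. Hence $F$ has no second root in $T$.

Thus $g'(T)$ is an integer plus $\varepsilon$ for exactly $r$ parts, and an integer for the others. These integers add up to $g(V)$. At price $\lambda+1$, the optimum for each of these sets $T$ is an integer no smaller than $g'(T)$. By (1), the optimum for $V$ is at least $g(V)+r$. ∎

**Proof of Lemma 10.** Let $\mathrm{Opt}(\mu,\Psi)$ be the optimum at the integer price $\mu$ when the clauses of $\Psi$ are free. Then $\mathrm{Opt}(0,\Psi)=0$. By Lemma 9, $\mathrm{Opt}(\mu+1,\Psi)$ is $\mathrm{Opt}(\mu,\Psi)$ plus the number of sink components other than $\{*\}$ of $D_{n+2}(w_\Psi)$ at price $\mu$.

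These components are counted by path tests. A node is counted if every vertex it has a path to has a path back, and it is the lexicographically first of these vertices.

A path test in $D_j(w_\Psi)$ uses Savitch's method. An edge test fails if $j=0$. Otherwise, it tries all sets $\Delta$ of at most $n+1$ clauses, and checks:

- reaching, by going through the subsets of $Y$;
- admissibility, by comparing $\mathrm{Opt}(\mu,\Psi)$ with $w_\Psi(\Delta)+\mathrm{Opt}(\mu,\Psi\cup\Delta)$;
- the ways back, by path tests in $D_{j-1}(w_{\Psi\cup\Delta})$.

A call of $\mathrm{Opt}$ at price $\mu+1$ only calls $\mathrm{Opt}$ at price $\mu$, through $O(n)$ nested path and edge tests. The total nesting is $O(\lambda n)$. Each level stores at most $n+1$ new clauses, the workspace of Savitch's method, and a few numbers of polynomial length. The required value is $\mathrm{Opt}(\lambda,\emptyset)$. ∎

**Proof of Lemma 11.** A solution with a root at $v$ costs at least $\lambda+g(V\setminus\{v\})>g(V)$. So optimal solutions are root-free. By Lemma 7, all nodes have paths to $*$ in $D_{n+2}(w)$. By (P1), the construction of Lemma 8 with $j=n+2$ and $R=\{*\}$ gives an optimal solution. It remains to carry out this construction in small space.

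*Computing the laminar family.* The value $g(S)$ is the optimum of the system restricted to the nodes $S$ and to the traps whose nodes are all in $S$. Lemma 10 therefore computes
$$\delta(u,v)=g(V)-g(V\setminus\{u\})-g(V\setminus\{v\})+g(V\setminus\{u,v\}).$$
By (2), this is the total weight of the members of $\mathcal L$ that contain both $u$ and $v$. The members containing $v$ are exactly the sets
$$\{u\mid\delta(u,v)\ge t\},\qquad 1\le t\le\delta(v,v).$$
Each member is thus named by a node and an integer. Membership in it, and in a part, can be tested in polynomial space.

*Routing to one node.* Call the system $I$, and let $v\in L\in\mathcal L$ with $|L|\ge2$. The system $I[L,v]$ has:

- the nodes $L\setminus\{v\}$;
- the traps of $I$ that have a node in $L$ and do not include $v$;
- the clauses of $I$ with bodies in $L\setminus\{v\}$, at the same costs.

Both conditions of Definition 2 are inherited. The price is unchanged.

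Let $S\subseteq L\setminus\{v\}$. In $I[L,v]$, a solution for $S$ must exclude exactly the traps of $I$ with a node in $S$ and none in $L\setminus S$. Every such solution is also a solution for $S$ in $I$. A routing of $L$ to $L\setminus S$ is such a solution. The two systems therefore have the same value $g(S)$.

By (2), the depth of $I[L,v]$ is smaller than that of $I$ by at least $y(L)\ge1$. Let $G_{L,v}$ be its recursively constructed optimal solution. It is root-free and costs $g(L\setminus\{v\})$. Under it, every node of $L$ reaches $v$ in $I$.

*Routing to a set.* Let $T$ be a part and $\emptyset\ne W\subseteq T$. If $W=T$, the routing is empty. Otherwise $T\in\mathcal L$.

For $x\in T\setminus W$, let $L(x)$ be the smallest member of $\mathcal L$ that contains $x$ and meets $W$. For each member $L$ obtained this way, let $N_L=\{x\in T\setminus W\mid L(x)=L\}$, and let $v_L$ be the first node of $L\cap W$. The routing is
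$$\bigcup_L\ G_{L,v_L}|N_L .$$

By Lemma 4(a), each node of $N_L$ reaches a node of $L\setminus N_L$. That node is in $W$, or in $N_{L'}$ for some $L'\subsetneq L$. By induction, all nodes of $T$ reach $W$.

For the cost, take a member $M\subseteq L\setminus\{v_L\}$ of $\mathcal L$ that meets $N_L$. It is disjoint from $W$, by the minimality of $L(x)$. By laminarity, all its nodes have the same $L(x)$, so $M\subseteq N_L$. Writing $N'=L\setminus(N_L\cup\{v_L\})$, equation (2) gives
$$g(L\setminus\{v_L\})=g(N_L)+g(N').$$
Since $G_{L,v_L}|N'$ costs at least $g(N')$, the set $G_{L,v_L}|N_L$ costs at most $g(N_L)$. By (1), the total is at most $g(T\setminus W)$.

*Space.* Break all ties lexicographically, so that all constructed sets are uniquely defined. These sets are never stored. Each recursive call only answers whether one node or one clause belongs to one of them.

A question about the pair $(W,F)$ of Lemma 8 is answered by scanning the list for the first pair that contains the node, or the body of the clause. Edges, their witnesses and distances are computed as in Lemma 10. The target $R$ is always a singleton. A question about a listed pair reduces to questions about $(W',F')$ at level $j-1$, and about routings.

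A question about a routing and a clause with body $x$ is answered in two stages. First, $L=L(x)$ and $v_L$ are found by membership questions on the target set. After these have returned, one question is asked about $G_{L,v_L}$. The target set is not an argument of this last call.

Every recursive call therefore changes the system in one of two ways:

- It frees an admissible $\Delta$ and lowers $j$. The depth does not increase, by Lemma 6(c).
- It passes to some $I[L,v]$ and resets $j$ to $n+2$. The depth decreases.

At depth zero, $\mathcal L$ is empty and no call of the second kind occurs. The nesting is $O(\lambda n)$, and each change has a description of polynomial length.

The current system is described by this list of changes. An oracle question about it is answered in polynomial space from an oracle for the preceding system, using only Lemma 10. These answers never call the construction itself. They add polynomial space per change, and hence polynomial space overall.

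The algorithm goes through all clauses and prints those that belong to the solution. ∎

**Proof of Theorem 1.** The function $\mathrm{cl}$, and the nodes, traps and clauses of every $I_C$, are computable in polynomial space by going through subsets of $Y$.

Let $v$ be a node of $I_C$. Consider the clauses $v\to h$ for $h\in C\setminus v$, or the single clause $v\to\bot$ if $C=\bot$. They belong to $I_C$ and cost at most $n(n+1)$. They exclude all traps that include $v$. Added to a solution for $V\setminus\{v\}$, they give a solution for $V$. So the depth is at most $n(n+1)$ at any price.

Apply Lemma 11 with $\lambda=n(n+1)+1$ to each $I_C$ in turn. It prints a cheapest cover of each. By Lemma 2, their union is a smallest set of Horn implicates with models $\mathcal M$. Since prime implicates are Horn, no CNF formula with these models is smaller.

To minimize the number of clauses, give every clause cost one. ∎

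**Proof of Theorem 2.** Apply Theorem 1 to $A_Y$, answering the oracle questions by Horn satisfiability. Counting the printed literals decides $\sigma(A,Y)\le k$ in polynomial space. Hardness is Lemma 3. ∎

**Proof of Corollary 1.** For (a), the oracle is a table lookup and $n=\log_2N$. The time bound follows from the space bound.

For (b), the models are the intersections of nonempty subfamilies of $A_Y$. A set is such an intersection exactly when some member of $A_Y$ includes it and it equals the intersection of all members that do. This can be tested in polynomial space. ∎

**Proof of Lemma 12.** Three-colorability is NEXP-complete for graphs whose adjacency is given by a circuit [17]. A graph on $N$ vertices is three-colorable exactly when its Cartesian product with a triangle has a vertex cover of size $2N$. Padding with isolated vertices, the following problem is NEXP-hard: given a circuit for a graph on $\{0,1\}^b$ and a binary number $\kappa$, is the minimum size $\tau$ of a vertex cover at most $\kappa$?

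*The formula.* Take $d=4b^2$ variables $x_{ij}^{\alpha\beta}$, where $1\le i,j\le b$ and $\alpha,\beta\in\{0,1\}$. The *code* of a vertex $u$ is the set of the $b^2$ variables $x_{ij}^{u_iu_j}$.

The union of the codes of $u$ and $v$ includes no other code. Indeed, a third vertex $s$ has $s_i\ne u_i$ and $s_j\ne v_j$ for some $i$ and $j$, and then $x_{ij}^{s_is_j}$ is missing.

Let $U$ comprise the assignments to these variables that include a code. Let $E\subseteq U$ comprise the unions of the codes of two adjacent vertices. The vertices whose codes are included in a given assignment are the solutions of a 2CNF formula, with a constraint for each false variable. Up to three solutions can be listed in polynomial time. So membership in $U$ and in $E$ can be checked in polynomial time.

Add $d+1$ further variables, whose assignments are denoted $Z$. Call $(X,Z)$ *bad* if $X\in U\setminus E$, or if $X\in E$ and $|Z|$ is even. Let $A$ be the usual CNF encoding, with a variable per gate, of a circuit asserting that $(X,Z)$ is not bad. It is satisfiable because $\emptyset\notin U$. After forgetting the gates, the non-models are exactly the bad assignments.

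Let $c=b^2+d+2$. Let $\mu$ be the least value of $\|B\|+|B|$ over the formulae $B$ expressing this forgetting.

*Upper bound.* Take a minimum vertex cover. For each of its vertices $u$ and each even $Z_0$, take the clause falsified exactly when $X$ includes the code of $u$ and $Z=Z_0$. It has $c-1$ literals. For each $X_0\in U\setminus E$, take the clause falsified exactly when $X=X_0$. These clauses exclude exactly the bad assignments. Hence
$$\mu\le2^dc\,\tau+2^d(d+1)<2^dc\,(\tau+1).$$

*Lower bound.* Fix $B$ and an even $Z_0$. Consider a clause of $B$ falsified by $(X,Z_0)$ for some $X\in E$. It mentions all $d+1$ further variables, since flipping any of them gives a model. It therefore serves no other value of $Z_0$.

The least assignment falsifying this clause is bad, so its negated variables include the code of some vertex. The clause thus has at least $c-1$ literals. That vertex is an endpoint of every edge whose assignment, together with $Z_0$, falsifies the clause. Choosing one such vertex per clause gives a vertex cover. So each $Z_0$ requires at least $\tau$ clauses, and $\mu\ge2^dc\,\tau$.

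Therefore $\tau\le\kappa$ if and only if $\mu\le2^dc\,(\kappa+1)-1$. This bound has polynomially many bits. By Lemma 1, $\mu$ is the size after forgetting from the minimal formula $A^q$. ∎

**Proof of Theorem 3.** Forgetting is always expressed by a formula of size at most $n2^n$. Guess one of size at most $\min(k,n2^n)$, and compare it with $A$ on all assignments. This takes nondeterministic exponential time. Hardness is Lemma 12.

If a minimum-size result could be printed in polynomial space, counting its literals would place the problem in PSPACE. ∎
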